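# Saddle attraction and lower bounds for approximated gradient method for Elman network

Claude

*Autonomous unpublished manuscript*

**Abstract**

The approximated gradient method is studied for Elman networks with tanh neurons. Suppose there are at least two inputs, $M$ hidden neurons and $Q\ge2$ samples, with $MQ$ even. Then, on almost every training set and for every small constant learning rate, the method is proved to converge from an open set of initial weights to a saddle point with zero output. The final error exceeds the initial one. For one input, lower bounds are proved under explicit sign conditions on the data, for small initial input and output weights and suitable recurrent weights. At any width, a small learning rate $\eta$ makes almost no progress for at least a constant times $\eta^{-3}$ iterations. With one hidden neuron, the error oscillates forever under every small constant rate, and no small nonincreasing rates make the approximated gradient decay faster than $k^{-1/4}$. These results disprove a published monotonicity and convergence theorem, already for two samples.

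*Key words:* Elman network; Approximated gradient method; Saddle point; Nonconvergence; Lower bound

## 1 Introduction

An Elman network [3] feeds the state of its hidden layer back to that layer as an additional input. A cheap way to train it is to treat this state as given data when the error is differentiated. This is the approximated gradient method, also called one-step truncated backpropagation through time. Xu, Li and Wu [15, Theorem 6] state that, for a finite training set, bounded weights and a small constant learning rate $\eta$, the error $E$ decreases monotonically to a limit and the approximated gradient tends to zero. They also state that the weights converge if they stay in a compact region containing only finitely many zeros of the approximated gradient. However, their estimates (29) and (33)–(35) give only

$$E(w^{k+1})-E(w^k)\le-(1/\eta-C)\|\Delta w^k\|^2+C\|\Delta w^k\|,$$

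which does not imply their inequality (36). For one sample the method is the exact gradient method. We ask how much of the statement survives for two or more samples.

Truncation is known to be harmful on specially designed problems. Tallec and Ollivier [13] demonstrate divergence numerically on a linear system whose short-term and long-term influences have opposite signs. Shaban et al. [12] construct a bilevel problem on which truncation fails to reach a stationary point. Positive results use long or growing truncation windows [8,10], or a bound on the relative bias [1]. Stationary points and stability of local learning rules in linear networks are studied in [14], which we cite from memory. We know of no published result that proves failure for generic data at arbitrarily large width, or that gives the lower bounds below.

We show that failure requires neither designed data nor large weights. It follows from a sign change of one polynomial computed from the samples. With at least two inputs, this gives open sets of initial weights that are attracted to strict saddle points, which the exact gradient method avoids almost surely under the usual hypotheses [7]. With one input, it gives lower bounds on the training time and, for one hidden neuron, a permanent oscillation whose size we determine.

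Our tools are eigenvalue perturbation [6] and averaging [11]. The outward drift of Euler steps around a center is familiar from adversarial training [9], and invariant curves created by discretization are studied in [5]. Lemma 11 uses the balance between consecutive layers, as in [2].

Sections 2 and 3 fix the network and the algorithm. The theorems are stated in Section 4 and applied to examples in Section 5. Section 6 summarizes the results and their limits. All proofs are in the Appendix.

## 2 Structure of Elman networks

The network has $N$ inputs, $M$ hidden neurons and one output. Its output, input and recurrent weights are $c\in\mathbb R^M$, $V\in\mathbb R^{M\times N}$ and $R\in\mathbb R^{M\times M}$, called $w_0,V_I,V_R$ in [15]. Write $W=(V,R)$ and $w=(c,W)$. A bias unit, if present, counts as one of the inputs. For inputs $x(t)\in\mathbb R^N$, put $y(0)=0$ and

$$s(t)=Vx(t)+Ry(t-1),\qquad y(t)=G(s(t)),\qquad z(t)=g(c\cdot y(t)),\tag{1}$$

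where $G$ applies $g$ to each component. Throughout, $g$ is odd and infinitely differentiable with $g'(0)=1$. The main example is $g=\tanh$, which is used in [15]. The Jacobian matrix of $G$ is denoted by $G'$. Norms are Euclidean unless stated otherwise, and $\mathcal O$ is the Landau symbol.

## 3 Approximated gradient learning algorithm

For a training set $\{x(t),O(t)\}_{t=1}^Q$, let

$$E(w)=\frac12\sum_{t=1}^Q(O(t)-z(t))^2,\qquad E_0=\frac12\sum_{t=1}^QO(t)^2.$$

Thus $E_0$ is the error of a network whose output is always zero. Put $e_t=(O(t)-z(t))g'(c\cdot y(t))$. The approximated gradient is $p=-f$, where

$$f_c=\sum_te_ty(t),\quad f_V=\sum_te_tG'(s(t))\,c\,x(t)^T,\quad f_R=\sum_te_tG'(s(t))\,c\,y(t-1)^T.\tag{2}$$

The algorithm is

$$w^{k+1}=w^k-\eta_kp(w^k),\qquad k=0,1,2,\dots\tag{3}$$

The method of [15] is the case $\eta_k\equiv\eta$. We write $\varrho^2=\|c\|^2+\|V\|^2$, and $\varrho_0$ for the value of $\varrho$ at $w^0$.

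**Definition 1** For $\lambda\in\mathbb C$, let

$$h_t(\lambda)=\sum_{j=0}^{t-1}\lambda^jx(t-j),\qquad r_j=\sum_{t=j+1}^QO(t)x(t-j),\qquad \rho(\lambda)=\sum_{j=0}^{Q-1}\lambda^jr_j=\sum_{t=1}^QO(t)h_t(\lambda).$$

The *correlation polynomial* of the training set is $P(\lambda)=r_0\cdot\rho(\lambda)$. Dot products of complex vectors are bilinear.

**Definition 2** A matrix $R$ is *admissible* if it has distinct real eigenvalues $b_1,\dots,b_M\in(-1,1)$ with $P(b_j)<0$, and the numbers $\omega_j=\sqrt{-P(b_j)}$ satisfy

$$\sum_jn_j\omega_j\ne0\quad\text{for all integers }n_j\text{ with }0<\sum_j|n_j|\le4.\tag{4}$$

## 4 Main results

Each theorem uses one of the following conditions on the data.

**Assumption (B1)** The inputs span a space of dimension at least two, and $P(b)<0$ for some real $b$.

**Assumption (B2)** $N=1$, and $P(b)<0$ for some $b\in(-1,1)$.

**Assumption (B3)** $N=1$, and $P(b)<-P(0)$ for some $b\in[-2,2]$.

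**Remark 3** Each assumption implies that $P(0)=\|r_0\|^2>0$ and that $P$ is not constant. Under (B2), the matrices with distinct eigenvalues in $\{b\in(-1,1):P(b)<0\}$ form a nonempty open set. Almost all of them are admissible, because each sum in (4) is analytic in $R$ and nowhere locally constant. Under (B3), there is a point $b_*$ with $0<|b_*|<2$ at which $P+P(0)$ changes from positive to negative as $|b|$ increases. We fix such a point.

**Theorem 4** *Let $N\ge2$ and $Q\ge2$. Suppose either that (B1) holds and $M$ is arbitrary, or that $MQ$ is even and the training set lies outside a Lebesgue null set depending only on $N$ and $Q$. Then there are a nonempty open set $U$ and $\bar\eta>0$ such that, for every $w^0\in U$ and every constant rate $\eta\in(0,\bar\eta)$:*

(a) *$w^k$ converges to a point with $c=0$, so the limiting output is zero for all inputs;*

(b) *the limit is a strict saddle point, that is, $\nabla E$ vanishes there and $\nabla^2E$ has a negative eigenvalue;*

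(c) *$\lim_kE(w^k)=E_0>E(w^0)$.*

*Under (B1), the set $U$ can be chosen so that all iterates lie in any prescribed neighborhood of $(c,V,R)=(0,0,b\,\mathrm{Id})$.*

The next theorem covers all small initial values of $c$ and $V$. The learning rates may be chosen adaptively.

**Theorem 5** *Suppose that (B2) holds, $M$ is arbitrary and $R^0$ is admissible. There are $\delta,C>0$, depending on $g$, $R^0$ and the training set, such that the following hold whenever $0<\varrho_0^2\le\delta$ and $0<\eta_j\le\delta$ for all $j$.*

(a) *For every $k$ with $\sum_{j<k}\eta_j^3\le\delta$,*

$$|E(w^k)-E_0|\le C\Big(\varrho_0^2+\sup_j\eta_j\Big),\qquad \|p(w^k)\|\ge C^{-1}(\varrho_0^{-4}+k)^{-1/4}.\tag{5}$$

*In particular, for a constant rate, (5) holds for all $k\le\delta\eta^{-3}$.*

(b) *The exponent $1/4$ is sharp. If $\eta_k=\eta_0(k+1)^{-1/2}$ with $\eta_0$ small, then (5) holds for all $k$, and $\|p(w^k)\|=\mathcal O(k^{-1/4})$.*

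For one hidden neuron and nonincreasing rates, the stagnation can be permanent.

**Theorem 6** *Suppose that (B3) holds and $M=1$. Then $S=\sum_th_t(b_*)(x(t)+h_t(b_*))$ is positive. There are $\delta,C>0$ such that the following hold for all $w^0$ with $|R^0-b_*|<\delta$ and $0<\varrho_0^2<\delta$.*

(a) *For all rates $\delta\ge\eta_0\ge\eta_1\ge\dots>0$, the weights are bounded and (5) holds for every $k$.*

(b) *For a constant rate $\eta$, every limit point of $\|p(w^k)\|^2$ equals $(4r_0^4/S+o(1))\eta$, and*

$$\limsup_kE(w^k)=E_0+\Big(\frac{2|r_0|^3}{S}+o(1)\Big)\eta,\qquad \liminf_kE(w^k)=E_0-\Big(\frac{2|r_0|^3}{S}+o(1)\Big)\eta.$$

*Here $o(1)\to0$ as $\eta\to0$, uniformly in $w^0$.*

(c) *For every sufficiently small constant rate, the weights stay in a compact region containing no zero of $p$, and neither $E(w^k)$ nor $w^k$ converges.*

## 5 Examples

**Two samples.** Take $g=\tanh$, $N=M=1$, inputs $(1,0)$ and targets $(1/8,1/2)$. These data can be fitted exactly: put $c=1$, choose $V$ to fit the first sample, and then choose $R$ to fit the second. Here

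$$\rho(b)=\tfrac18+\tfrac b2,\qquad b_*=-\tfrac12,\qquad S=\tfrac94.$$

By Theorem 6, for an open set of initial weights and every small $\eta$, the norm $\|p(w^k)\|$ is eventually $(1+o(1))\sqrt\eta/48$. The error oscillates forever about $17/128$, with amplitude $(1+o(1))\eta/576$. All hypotheses of [15, Theorem 6] hold, and all four of its conclusions fail.

Decreasing the first target makes $|b_*|$ as small as we like, so no positive bound on the recurrent weight restores the statement. The example extends to every $Q\ge2$ by appending zero samples, which leaves $P$ unchanged. It extends to all $N$ and $M$ by setting the additional inputs and weights to zero, since (2) keeps those weights at zero.

**The experiment of [15].** Table 1 of [15], as it appears in our copy, lists these samples:

| $t$ | 1 | 2 | 3 | 4 | 5 | 6 | 7 | 8 | 9 | 10 | 11 | 12 | 13 | 14 | 15 | 16 |
|---|---|---|---|---|---|---|---|---|---|---|---|---|---|---|---|---|
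| $x_1$ | 1 | 0 | 1 | 0 | 1 | 0 | 0 | 0 | 1 | 0 | 1 | 0 | 0 | 1 | 0 | 1 |
| $x_2$ | 1 | 0 | 0 | 1 | 1 | 0 | 1 | 1 | 1 | 0 | 0 | 1 | 1 | 0 | 1 | 0 |
| $O$ | 0 | 1 | 0 | 1 | 1 | 1 | 0 | 1 | 1 | 1 | 0 | 1 | 1 | 1 | 0 | 1 |

With a bias input equal to $1$, we get $r_0=(4,6,11)^T$, $P(0)=173$ and $P(-1)=-55$. Hence (B1) holds for some $b\in(-1,0)$. Theorem 4 applies to the 3-4-1 network of [15], with $U$ inside its initialization cube $[-3,3]^{32}$ and every $R^k$ a contraction. This concerns sufficiently small rates, and not necessarily the value $0.2$ used there.

**Random data.** The assumptions hold with high probability for several kinds of long sequences. A *random sign* takes the values $\pm1$ with equal probability.

**Proposition 7**

(a) *Let $N=1$, and let all $x(t)$ and $O(t)$ be independent random signs. With probability tending to one as $Q\to\infty$, (B2) and (B3) hold with $b\in(-1,0)$.*

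(b) *Consider XOR with two-cycle delay: $x(t)=(x_1(t),x_2(t),1)^T$ and $O(t)=-x_1(t-2)x_2(t-2)$, with independent random signs $x_i(t)$, $t\ge-1$. With probability tending to one, (B1) holds with $b\in(-1,0)$.*

(c) *Let $N=1$, and let the inputs be an infinite sequence of independent random signs. Almost surely, for all large $Q$, (B3) holds for every $O\in\{0,1\}^Q$ such that $r_0\ne0$ and $O(t)=1$ for some $t>Q/2$.*

## 6 Conclusion

The monotonicity and convergence statement of [15] fails from two samples on. Monotonicity cannot be recovered by assuming generic data or a wide network (Theorem 4). In the setting of Theorem 6, small decreasing learning rates cannot make the network learn, nor make the approximated gradient decay faster than $k^{-1/4}$.

The results are local in the initial weights. We have not estimated the probability of failure under a fully random recurrent matrix. Permanent oscillation from an open set is proved only for $N=M=1$. When $M$ and $Q$ are both odd, Theorem 4 requires (B1).

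## Appendix

We first prove four lemmas. The positive constants $C$ and $\alpha$ may change from line to line. They do not depend on $k$ or on the learning rates, which are always at most $1$. We write $w^+=w+\eta f(w)$. Define

$$F(W)=\sum_tO(t)y(t),\qquad Y(W)=\sum_ty(t)y(t)^T,$$

$$K(W)c=DF(W)\Big[\sum_tO(t)G'(s(t))\,c\,\big(x(t)^T,\;y(t-1)^T\big)\Big],\qquad A(W)=\begin{pmatrix}-Y&\mathrm{Id}\\K&0\end{pmatrix}.$$

A matrix is called *stable* if all its eigenvalues have negative real part.

**Lemma 8** *Suppose that $F(W^*)=0$ and $A(W^*)$ is stable. Then conclusions (a)–(c) of Theorem 4 hold for some $U$ and $\bar\eta$, with all iterates in any prescribed neighborhood of $w^*=(0,W^*)$.*

**Proof.** Put $\xi=(c,F(W))$. Since $e_t=O(t)-c\cdot y(t)+\mathcal O(\|c\|^2)$, formula (2) gives, near $w^*$,

$$\xi^+=\xi+\eta A(W)\xi+\mathcal O(\eta\|\xi\|^2),\qquad\|w^+-w\|\le C\eta\|\xi\|.$$

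By Lyapunov's theorem there is an inner product norm with $\|(\mathrm{Id}+\eta A(W^*))\xi\|_*\le(1-2\alpha\eta)\|\xi\|_*$ for all $\eta<\bar\eta$. Hence $\|\xi^+\|_*\le(1-\alpha\eta)\|\xi\|_*$ on any sufficiently small ball about $w^*$, whose radius does not depend on $\eta$.

While the iterates are in the ball, their total path length is at most $C\|\xi^0\|_*/\alpha$. If $w^0$ is close enough to $w^*$, they therefore remain in the ball and converge to a point with $c=0$ and $F=0$.

Stability implies that $K(W^*)$ is invertible, so we may assume $DF\ne0$ on the ball. We have

$$E=E_0-c\cdot F(W)+\mathcal O(\|c\|^2).$$

At a point of the ball with $\xi=0$, the gradient of $E$ thus vanishes. The Hessian has a zero $(W,W)$ block and a nonzero $(c,W)$ block, so it has a negative eigenvalue. This applies to the limit and also to $w^*$. Hence every neighborhood of $w^*$ meets $\{E<E_0\}$. We take $U$ to be the intersection of this set with a small open ball about $w^*$. $\square$

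**Lemma 9** *Under either hypothesis of Theorem 4, there is $W^*$ with $F(W^*)=0$ and $A(W^*)$ stable. Under (B1), it can be taken arbitrarily close to $(0,b\,\mathrm{Id})$.*

**Proof.** *Step 1: choice of modes.* We choose numbers $\lambda_j$ and vectors $v_j$, $1\le j\le n$. Either they are all real and $n=M$, or the $\lambda_j$ are nonreal, $v_j\in\mathbb C^N$ and $n=M/2$. We require

$$P(\lambda_j)=-\omega_j^2\ \text{ with distinct }\omega_j>0,\qquad P'(\lambda_j)\ne0,\qquad v_j\cdot\rho(\lambda_j)=0.\tag{6}$$

We also require that, for each $j$, the numbers $\hat y_j(t)=v_j\cdot h_t(\lambda_j)$ span $\mathbb R$, respectively $\mathbb C$, as a real vector space.

Under (B1), take real $\lambda_j$ near $b$ satisfying the first two conditions of (6). Take $v_j\ne0$ in the span of the inputs and orthogonal to $\rho(\lambda_j)$. The vectors $h_t(\lambda_j)$ have the same span as the inputs, so $\hat y_j\ne0$.

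For the second hypothesis, let $X^1,X^2\in\mathbb R^Q$ be the first two input channels and let $\mathcal X$ be their span. Let $\sigma(u_1,\dots,u_Q)=(0,u_1,\dots,u_{Q-1})$ and $\zeta=(O\cdot X^2)X^1-(O\cdot X^1)X^2$. We assume that:

- $r_0\cdot r_{Q-1}\ne0$;
- $x(1)$ and $x(2)$ are linearly independent;
- if $Q\ge3$, the vectors $X^1,X^2,\sigma\zeta$ are linearly independent.

Each condition excludes a proper algebraic set of data. For the last one, this is seen by taking $X^1=O$ and $X^2$ to be the first and second coordinate vectors.

If $P$ takes a negative value on $\mathbb R$, then (B1) holds. This is always so for even $Q$, because $P$ has degree $Q-1$. In the remaining case $Q\ge3$, $M$ is even and $P\ge0$ on $\mathbb R$. Choose distinct $\omega_j>0$ such that $-\omega_j^2$ is not a critical value of $P$, and let $\lambda_j$ be a root of $P+\omega_j^2$. This root is nonreal. Choose $v_j\ne0$, supported on the first two coordinates, with $v_j\cdot\rho(\lambda_j)=0$. Dropping the index $j$, we have

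$$\hat y-\lambda\sigma\hat y=v^{(1)}X^1+v^{(2)}X^2\ne0,\qquad O\cdot\hat y=0.$$

Suppose that the entries of $\hat y$ lie on one real line through $0$. After multiplying $v$ by a complex number of modulus one, $\hat y$ is real. Taking imaginary parts gives $\sigma\hat y\in\mathcal X$, and then taking real parts gives $\hat y\in\mathcal X$. Thus $\hat y$ is a nonzero multiple of $\zeta$, so $\sigma\zeta\in\mathcal X$. This is a contradiction.

*Step 2: solving $F=0$.* Identify $\mathbb R^M$ with $\mathbb R^n$ or $\mathbb C^n$. Let $\hat R$ multiply the $j$th coordinate by $\lambda_j$, and let $\hat Vx=(v_j\cdot x)_j$. Then $P(\hat R)=-\Omega^2$, where $\Omega$ multiplies the $j$th coordinate by $\omega_j$. Let $Z$ multiply the $j$th coordinate by a number $z_j$ to be chosen, with $Z=0$ in the real case. We seek

$$V=\varepsilon(\hat V+d\,r_0^T),\qquad R=\hat R+\varepsilon^2Z,\qquad d\in\mathbb R^M.$$

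For fixed $R$, the vector $y(t)$ is odd in $V$, with linear part $\sum_{l<t}R^lVx(t-l)$. Hence $F/\varepsilon$ is smooth in $(\varepsilon,d)$ and even in $\varepsilon$. By (6), it equals $-\Omega^2d$ at $\varepsilon=0$. The implicit function theorem gives $d=\mathcal O(\varepsilon^2)$ with $F=0$.

*Step 3: stability.* At these points $Y=\varepsilon^2\hat Y+\mathcal O(\varepsilon^4)$. The diagonal blocks $\hat Y_{jj}$, of size one or two, are positive definite by Step 1. The matrix $K(V,R)$ is even in $V$, and $K(0,R)=P(R)$. Therefore

$$K=-\Omega^2+\varepsilon^2B+\mathcal O(\varepsilon^4),\qquad B=K_1+P'(\hat R)Z,$$

where $K_1$ does not depend on $Z$. An antisymmetric $2\times2$ matrix acts on $\mathbb C$ as multiplication by an imaginary number. Since $P'(\lambda_j)\ne0$, we can choose the $z_j$ so that every block $B_{jj}$ is symmetric.

Now regard all matrices as real matrices. We have $A=A_0+\varepsilon^2A_1+\mathcal O(\varepsilon^4)$, where

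$$A_0=\begin{pmatrix}0&\mathrm{Id}\\-\Omega^2&0\end{pmatrix},\qquad A_1=\begin{pmatrix}-\hat Y&0\\B&0\end{pmatrix}.$$

We use the following fact [6, Chapter II, §5]. If $\mu_0$ is a semisimple eigenvalue of $A_0$ with spectral projection $\Pi$, the nearby eigenvalues of $A_0+tA_1+o(t)$ are $\mu_0+t\mu+o(t)$, where $\mu$ runs over the eigenvalues of $\Pi A_1$ on the range of $\Pi$.

The eigenvalues $\pm i\omega_j$ of $A_0$ are semisimple. For $i\omega_j$, the eigenvectors are $(u,i\omega_ju)$ with $u$ in the complexified $j$th block, and $\Pi$ sends $(c,F)$ to the eigenvector with $u=(c_j+F_j/(i\omega_j))/2$. The reduced matrix is

$$\tfrac12\big(-\hat Y_{jj}+B_{jj}/(i\omega_j)\big).$$

Its Hermitian part $-\hat Y_{jj}/2$ is negative definite, so $\operatorname{Re}\mu<0$. The eigenvalues near $-i\omega_j$ are the complex conjugates. Hence $A$ is stable for small $\varepsilon>0$. $\square$

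In the next two lemmas $N=1$. Replacing $(O,c)$ by $(-O,-c)$ preserves the algorithm, $E$ and $P$, so we may assume $r:=r_0>0$. Put $q(b)=-\rho(b)$, so that $P=-rq$. Where $q>0$, define

$$\kappa(b)=\frac{qS_0+rS_1}{4qr},\qquad S_0=\sum_tx(t)h_t(b),\qquad S_1=\sum_th_t(b)^2>0.$$

Since $x(t)=h_t-bh_{t-1}$ with $h_0=0$, the Cauchy–Schwarz inequality gives $S_0\ge(1-|b|)S_1$. Thus $\kappa(b)>0$ if $|b|<1$ and $q(b)>0$. At $b_*$ we have

$$q(b_*)=r,\qquad S=S_0+S_1\ge(2-|b_*|)S_1>0,\qquad\kappa(b_*)=S/(4r).\tag{7}$$

**Lemma 10** *Let $R^*$ be admissible, or let $M=1$ and $R^*=b_*$. Near $(0,0,R^*)$ there are smooth functions $I(w)\asymp\varrho^2\asymp\|p(w)\|^2$ and $\tilde R(w)=R+\mathcal O(\varrho^2)$ such that*

$$\alpha\eta^2I-C\eta I^2\le I(w^+)-I(w)\le C\eta^2I-\alpha\eta I^2,\tag{8}$$

$$\|\tilde R(w^+)-\tilde R(w)\|\le C(\eta I^2+\eta^2I).\tag{9}$$

*If $M=1$ and we write $a=V$, $b=R$, then $I=qa^2+rc^2+\mathcal O(\varrho^4)$ and*

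$$I(w^+)-I(w)=\eta^2rq(b)I-\eta\kappa(b)I^2+\mathcal O(\eta I^3+\eta^2I^2).\tag{10}$$

**Proof.** Degrees refer to the variables $v=(c,V)$, and coefficients are smooth functions of $R$. By (2), $(f_c,f_V)$ is odd in $v$, with linear part $(\rho(R)V,\,rc)$. This linear map is invertible near $R^*$. The component $f_R$ is even in $v$ and is $\mathcal O(\varrho^2)$. Hence $\|p\|\asymp\varrho$.

Let $\mathcal D$ be differentiation along $f$, and $\mathcal D_0$ differentiation along its linear part with $R$ fixed. For a homogeneous polynomial $H$ of degree $m$, we have $\mathcal DH=\mathcal D_0H+\mathcal O(\varrho^{m+2})$.

Write $R=T\operatorname{diag}(b_j)T^{-1}$, where $T$ is smooth in $R$ and has unit columns. Put

$$V=Ta,\qquad c=T\gamma,\qquad q_j=q(b_j),\qquad \zeta_j=\sqrt{q_j}\,a_j+i\sqrt r\,\gamma_j,\qquad H_j=|\zeta_j|^2.$$

Then $\mathcal D_0\zeta_j=-i\omega_j\zeta_j$, with $\omega_j^2=rq_j$. Let $\langle\cdot\rangle$ be the mean over the arguments of all the $\zeta_j$. For multi-indices $m,l$, the operator $\mathcal D_0$ multiplies $\zeta^m\bar\zeta^l$ by $-i(m-l)\cdot\omega$. Condition (4) persists near $R^*$ and is automatic for $M=1$. Consequently:

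$(*)$ A real homogeneous polynomial of degree at most four with zero mean equals $\mathcal D_0$ of a real homogeneous polynomial of the same degree.

Every polynomial that is odd in $c$ has zero mean.

Split $f=f^{(1)}+f^{(2)}$ according to the two terms $O(t)g'(c\cdot y(t))$ and $-z(t)g'(c\cdot y(t))$ of $e_t$. The first term is even in $c$. So $f^{(1)}_c$ is even in $c$, while $f^{(1)}_V$ and $f^{(1)}_R$ are odd in $c$. The function $H=\sum_jH_j$ is even in $c$, and $\mathcal D_0H=0$. Its derivative along $f^{(1)}$, including the dependence on $R$, is therefore a quartic that is odd in $c$, plus $\mathcal O(\varrho^6)$.

The quadratic part of $z(t)$ is

$$\hat z_t=\sum_{i,l}(T^TT)_{il}\,\gamma_ia_l\,h_t(b_l).$$

Since $f^{(2)}_R=\mathcal O(\varrho^4)$, the derivative of $H$ along $f^{(2)}$ is

$$-2\sum_ja_j\gamma_j\sum_t\hat z_t\big(q_jx(t)+rh_t(b_j)\big)+\mathcal O(\varrho^6).$$

The mean of $a_j\gamma_j\gamma_ia_l$ is zero unless $i=l=j$, in which case it is $H_j^2/(8q_jr)$. Thus the quartic part of $\mathcal DH$ has mean $-\sum_j\kappa(b_j)H_j^2$. By $(*)$, we can add a quartic to $H$ to obtain a function $I$ with

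$$\mathcal DI=-\sum_j\kappa(b_j)H_j^2+\mathcal O(\varrho^6).$$

A step along the linear part multiplies $H_j$ by $1+\eta^2\omega_j^2$. As $(f_c,f_V)=\mathcal O(\varrho)$ and $f_R=\mathcal O(\varrho^2)$, all other terms of order at least two in the Taylor expansion of $I(w+\eta f)$ are $\mathcal O(\eta^2\varrho^4)$. Therefore

$$I(w^+)-I(w)=\sum_j\big(\eta^2\omega_j^2H_j-\eta\kappa(b_j)H_j^2\big)+\mathcal O(\eta\varrho^6+\eta^2\varrho^4).$$

Since all $\kappa(b_j)$ are positive, this gives (8) and (10).

Finally, the quadratic part of $f_R$ is odd in $c$. By $(*)$, we can add quadratics to the entries of $R$ to obtain $\tilde R$ with $\mathcal D\tilde R=\mathcal O(\varrho^4)$. Taylor's formula gives (9). $\square$

**Lemma 11** *Let $M=1$. Near $(0,0,b_*)$ there are functions $J=b^2+\mathcal O(I)$ and $L=\mathcal O(I)$, and a constant $\Lambda>0$, such that $J_\eta^\pm=J+\eta L\pm\Lambda I^2$ satisfy*

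$$\pm\big(J^\pm_\eta(w^+)-J^\pm_\eta(w)\big)\le\eta^2I\Big(\pm\frac{r-q(b)}2+C(I+\eta)\Big).\tag{11}$$

**Proof.** By (2),

$$\mathcal D(a^2+b^2-c^2)=2c\sum_te_t\big(s(t)g'(s(t))-g(s(t))\big).$$

This is $ca^3$ times a smooth function of $b$, plus $\mathcal O(\varrho^6)$. By $(*)$, adding a quartic to $a^2+b^2-c^2$ gives a function $J$ with $\mathcal DJ=\mathcal O(\varrho^6)$. Hence

$$J(w^+)-J(w)=\eta^2(r^2c^2-q^2a^2)+\mathcal O(\eta I^3+\eta^2I^2).$$

For $L=-(r+q)ac/2$, we have

$$L(w^+)-L(w)=-\tfrac12\eta(r+q)(rc^2-qa^2)+\mathcal O(\eta I^2+\eta^2I).$$

We combine these with the identity

$$r^2c^2-q^2a^2-\tfrac12(r+q)(rc^2-qa^2)=\tfrac12(r-q)(qa^2+rc^2).$$

It shows that the increment of $J+\eta L$ is $\frac12\eta^2(r-q)I+\mathcal O(\eta I^3+\eta^2I^2+\eta^3I)$. By (8), the increment of $I^2$ is at most $C\eta^2I^2-2\alpha\eta I^3$. For large $\Lambda$, this absorbs the term $\mathcal O(\eta I^3)$ and gives (11). $\square$

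We now prove the main results. Write $I_k=I(w^k)$.

**Proof of Theorem 4.** Apply Lemma 8 to the point $W^*$ of Lemma 9. $\square$

**Proof of Theorem 5.** Apply Lemma 10 with $R^*=R^0$, and suppose that $w^0,\dots,w^{k-1}$ lie in its neighborhood. Young's inequality and (8) give

$$I_{j+1}-I_j\le C\eta_j^3-\tfrac12\alpha\eta_jI_j^2.$$

Sum this over $j<k$, and use (9) with $2\eta^2I\le\eta I^2+\eta^3$. We obtain

$$I_k+\sum_{j<k}\eta_jI_j^2+\|R^k-R^0\|\le C\Big(I_0+\sum_{j<k}\eta_j^3\Big).$$

For small $\delta$, induction shows that the iterates stay in the neighborhood as long as $\sum_{j<k}\eta_j^3\le\delta$.

By (8), $I$ can increase only when $I\le C\eta_j$, and then only by a bounded factor. Hence

$$I_k\le\max\Big\{I_0,\;C\sup_j\eta_j\Big\}.\tag{12}$$

Since $|E-E_0|\le C\varrho^2$, the first estimate in (5) follows.

Minimizing the left side of (8) over $\eta$ gives $I_{j+1}\ge I_j-CI_j^3$, whatever the rate is. For small $I_j$, this implies $I_{j+1}>0$ and $I_{j+1}^{-2}\le I_j^{-2}+C$. Therefore

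$$I_k\ge(I_0^{-2}+Ck)^{-1/2},\tag{13}$$

which gives the second estimate in (5).

For (b), we have $\sum_k\eta_k^3\le3\eta_0^3\le\delta$ when $\eta_0$ is small. From (8) and $(1+u)^{-1}\ge1-u$,

$$I_{k+1}^{-1}\ge(1-C\eta_k^2)I_k^{-1}+\alpha\eta_k.$$

Choose $0<\theta\le I_0^{-1}$ with $\theta(\frac12+C\eta_0^2)\le\alpha\eta_0$. Induction gives $I_k^{-1}\ge\theta\sqrt{k+1}$, which proves (b). $\square$

**Proof of Theorem 6.** Positivity of $S$ is part of (7). Put $\beta=b^2-b_*^2$, and let $\beta_k$ be its value at $w^k$. Fix a small $d>0$ such that, on the interval about $b_*$ where $|\beta|\le3d$, Lemmas 10 and 11 apply and $q-r$ has the sign of $\beta$. For $0<\varepsilon\le d$, let $m(\varepsilon)>0$ be the minimum of $|q-r|/2$ on the part of this interval where $|\beta|\ge\varepsilon$.

*Claim.* There is $\tau=\tau(\varepsilon)>0$ with the following property. If the rates are nonincreasing, $|\beta_n|\le\varepsilon$ and $I_n,\eta_n\le\tau$, then $|\beta_k|\le2\varepsilon$ for all $k\ge n$.

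Suppose that $k$ is the first index at which this fails, and that $\beta_k>2\varepsilon$. The argument for (12) gives $I_j\le C\tau$ for $n\le j\le k$. Let $l<k$ be the last index with $\beta_l\le\varepsilon$. Then $\beta_{l+1}\le\varepsilon+C\tau$. If $\tau$ is small compared with $m(\varepsilon)$, (11) gives

$$J^+_{\eta_j}(w^{j+1})\le J^+_{\eta_j}(w^j),\qquad l<j<k.$$

Replacing $\eta_j$ by $\eta_{j+1}$ changes $J^+$ by at most $C\tau(\eta_j-\eta_{j+1})$, and these changes add up to at most $C\tau^2$. Since $J^+_\eta=b^2+\mathcal O(I)$, we get $\beta_k\le\varepsilon+C\tau$. This is a contradiction for small $\tau$. The case $\beta_k<-2\varepsilon$ is the same with $J^-$. The claim is proved.

Take $\varepsilon=d$, $n=0$ and $\delta$ small. The iterates then stay in the neighborhood forever, so (12) and (13) hold for all $k$. This proves (a).

Now let the rate be constant. For fixed $A,B>0$ and small $\eta$, the map $u\mapsto u+A\eta^2u-B\eta u^2$ is increasing on an interval containing all $I_k$ and the point $A\eta/B$. Its positive orbits in that interval converge to $A\eta/B$. Comparison with the two bounds in (8) gives

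$$\eta/C\le I_k\le C\eta\quad\text{for all large }k.\tag{14}$$

Fix $\varepsilon\in(0,d]$ and take $\eta$ small in terms of $\varepsilon$. If $\beta_k>\varepsilon$ for all large $k$, then (11) and (14) force the bounded sequence $J^+_\eta(w^k)$ to decrease by at least $m(\varepsilon)\eta^3/C$ at each step. This is impossible. The same argument with $J^-$ rules out $\beta_k<-\varepsilon$ for all large $k$. Late steps change $\beta$ by $\mathcal O(\eta^2)$, so they cannot jump over $[-\varepsilon,\varepsilon]$. Thus $|\beta_n|\le\varepsilon$ for arbitrarily large $n$, and the claim gives $|\beta_k|\le2\varepsilon$ for all large $k$.

For these $k$, (7) and (10) give

$$I_{k+1}=I_k+\big(r^2+\mathcal O(\varepsilon+\eta)\big)\eta^2I_k-\Big(\frac S{4r}+\mathcal O(\varepsilon+\eta)\Big)\eta I_k^2.$$

A second comparison shows that every limit point of $I_k/\eta$ is $4r^3/S+\mathcal O(\varepsilon+\eta)$.

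Write $a+ic=\varrho e^{i\varphi}$. For large $k$,

$$\|p\|^2=r^2c^2+q^2a^2+\mathcal O(\varrho^4)=\big(r+\mathcal O(\varepsilon+\eta)\big)I,$$

$$E-E_0=qac+\mathcal O(\varrho^4)=\big(\tfrac12\sin2\varphi+\mathcal O(\varepsilon+\eta)\big)I.$$

Each step multiplies $a+ic$ by $1-ir\eta+\mathcal O(\eta(\varepsilon+\eta))$, so it decreases $\varphi$ by $(r+\mathcal O(\varepsilon+\eta))\eta$. Hence $\sin2\varphi$ comes within $\mathcal O(\eta)$ of each of $\pm1$ infinitely often. Since $\varepsilon$ was arbitrary, (b) follows.

By (13) and (14), $\inf_kI_k>0$. The iterates therefore lie in a compact region on which $|\beta|\le2d$ and $\varrho$ is small and bounded away from zero. By Lemma 10, $p\ne0$ on this region. By (b), $E(w^k)$ has no limit, so neither has $w^k$. This proves (c). $\square$

**Proof of Proposition 7.** Let $u_i=1-1/i$. If the $\nu_j$ are independent random signs, or independent standard normal variables, then almost surely

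$$\liminf_i\sum_j\nu_ju_i^j=-\infty,\qquad\limsup_i\sum_j\nu_ju_i^j=+\infty.\tag{15}$$

Indeed, by the central limit theorem, the probability that the sum lies below any fixed level tends to $1/2$. The first event therefore has probability at least $1/2$. It is a tail event, so its probability is one. The second statement follows by symmetry.

In (a) and (b), consider the variables $O(t)$ and the products $O(t)x_i(t-j)$, where $i$ ranges over the random input channels. Up to sign, these are distinct nonconstant products of independent random signs, so they are centered and orthonormal. For $j$ in a bounded range, they form a bounded stationary sequence in $t$ with finite dependence range. Normalized sums of such sequences are asymptotically normal [4].

Hence the random-channel parts of the vectors $r_j/\sqrt Q$ converge jointly in law to independent standard normal vectors $\xi_j$. In (b), their bias components all converge to one further independent standard normal variable $\chi$. In (a), put $\chi=0$. The bound $\mathbb E\|r_j\|^2\le3Q$ controls the tails of the series. So, jointly for finitely many $b\in(-1,0]$,

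$$\frac{P(b)+P(0)}Q\ \Longrightarrow\ 2\|\xi_0\|^2+\chi^2\Big(1+\frac1{1-b}\Big)+\sum_{j\ge1}b^j\,\xi_0\cdot\xi_j.$$

Condition on $\xi_0$ and $\chi$, and apply (15). The probability that the right side is negative at one of $-u_2,\dots,-u_m$ tends to one as $m\to\infty$. Letting first $Q\to\infty$ and then $m\to\infty$ proves (a). It also proves (b), since the inputs there span at least two dimensions with probability tending to one.

For (c), let $X(u)=\sum_{t\ge1}x(t)u^{t-1}$. By (15), there are almost surely $u_\pm\in(1/2,1)$ with $\pm X(u_\pm)>0$. For $b=1/u_\pm$, we have $|h_t(b)-b^{t-1}X(u_\pm)|\le1/(b-1)$. Hence, for every target sequence in (c),

$$\pm\rho(b)\ge|X(u_\pm)|\,b^{Q/2-1}-\frac Q{b-1}>Q\ge|r_0|$$

once $Q$ exceeds a threshold that does not depend on the targets. Choosing the sign opposite to that of $r_0$ gives $P(b)<-r_0^2=-P(0)$. $\square$
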